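\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\drn}{{!n}}

\begin{document}

\title{Galois Groups of Fully Mixed Nash Equilibria in Random Games,\\ Given a Zero-Free Half-Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Assume that all Dedekind zeta functions have a common zero-free half-plane. This follows from the generalized Riemann hypothesis and is announced in a recent preprint of Liu. Add an independent random bit to every payoff of an $n$-player $2$-action game with integer payoffs of absolute value at most $2^{n^3}$. We prove that with probability $1-O(n^{-1/2})$, every probability weight of every fully mixed Nash equilibrium has algebraic degree $D=\drn-\tau$ and Galois group $A_D$ or $S_D$. Here $\drn$ is the derangement number, and $\tau$, which has mean at most $1$, counts the pure profiles at which all players are indifferent. Uniformly random win--lose games are a special case. Under the same assumption, for all large $n$ there is a game with payoffs in $\{0,1,2,3\}$ whose unique equilibrium has degree exactly $\drn$ in every coordinate.
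\end{abstract}

\section{Introduction}

Orzech and Rinard~\cite{OR25} constructed, for each $n\ge4$, an $n$-player $2$-action game with payoffs in $\{0,1,2\}$ whose only Nash equilibrium (NE) is irradical, that is, not expressible by radicals. Its probabilities have degree $6$ or $26$. In~\cite{OR26} they raised the degree to the derangement number $\drn$, with Galois group $S_\drn$ and dense minimal polynomials. This is the number of complex solutions of the equilibrium equations of a generic game~\cite{MM}. The second construction uses Hilbert's irreducibility theorem and gives no bound on the payoffs. It leaves open whether such equilibria occur in games with small payoffs, and whether they are the exception or the rule there.

We answer both questions under the following hypothesis.
\begin{quote}
\textbf{(ZF)} There is a $\delta\in(0,\frac12]$ such that for every number field $K$, the Dedekind zeta function $\zeta_K$ has no zero with real part greater than $1-\delta$.
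\end{quote}
The generalized Riemann hypothesis implies (ZF). An unconditional proof of (ZF) is announced by Liu~\cite[Corollary 19.2]{Liu}; see also~\cite{OAI} for Dirichlet $L$-functions. We have not checked that proof, so we keep (ZF) as an explicit assumption. Granting Liu's result, everything below is unconditional.

Let $\tau(G)$ be the number of pure profiles of $G$ at which every player is indifferent between their two actions.

\begin{proposition}\label{prop:main}
Assume (ZF). Let $G_0$ be any $n$-player $2$-action game with integer payoffs of absolute value at most $2^{n^3}$, and let $1\le\ell\le n^3$. Form $G$ by adding to each payoff an independent uniform element of $\{0,\ldots,2^\ell-1\}$. Put $D=\drn-\tau(G)$. With probability $1-O(n^{-1/2})$, for every fully mixed NE $y$ of $G$ and all $i\in[n]$:
\begin{enumerate}
\item $[\Q(y_i):\Q]=D$,
\item the Galois group of the minimal polynomial of $y_i$ is $A_D$ or $S_D$,
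\item if $\ell\ge n^2$, then $D=\drn$, the group is $S_\drn$, and all $\drn+1$ coefficients of the minimal polynomial are nonzero.
\end{enumerate}
\end{proposition}

The correction is small, since $\E\tau(G)\le2^n2^{-\ell n}\le1$. For $\ell\ge2$ it is zero with probability at least $1-2^{-n}$. Taking $G_0=0$ and $\ell=1$ gives the uniformly random win--lose game. Proposition~\ref{prop:main} does not assert that a fully mixed NE exists, but for a suitable $G_0$ one exists and is the only NE.

\begin{proposition}\label{prop:unique}
Assume (ZF). For all sufficiently large $n$ there is an $n$-player $2$-action game with payoffs in $\{0,1,2,3\}$ and a unique NE, in which every probability has degree $\drn$ and Galois group $A_\drn$ or $S_\drn$. With integer payoffs in $[0,2^{n^2+2})$ instead, one can also require that the groups be $S_\drn$ and that the minimal polynomials have no zero coefficient.
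\end{proposition}

Given (ZF), these payoff bounds turn the computational implications proposed in~\cite{OR26} into lower bounds in the size of the input. Both games in Proposition~\ref{prop:unique} take $N=2^nn^{O(1)}$ bits to write down, and $\drn=N^{(1+o(1))\log_2\log_2N}$. So listing the nonzero coefficients of one minimal polynomial of the second game takes superpolynomial space. In both games the NE is irradical. It also lies in no tower of extensions of $\Q$ whose steps have degree below $\drn$, because $A_\drn$ has no proper subgroup of index below $\drn$. These bounds concern algebraic representations of the NE, not all sampling algorithms. For bounded payoffs we do not decide between $A_D$ and $S_D$, and we do not prove density.

Our strategy is the one Breuillard and Varj\'u~\cite{BV} used for random polynomials in one variable: count solutions modulo primes, and deduce multiple transitivity from the prime ideal theorem. See~\cite{BBK} for later work in one variable and~\cite{Ebe} for characteristic polynomials. Systems with random $\pm1$ coefficients in a fixed number of variables are studied in~\cite{KZ,BC}. Here the number of variables grows, each variable has degree one, and there are far more solutions than random bits. The main new step is Proposition~\ref{prop:bad}, which counts the points where a random multi-affine polynomial fails to equidistribute modulo a prime. That step is unconditional. (ZF) enters only through Proposition~\ref{prop:orbit}.

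\section{Use of AI}

This note, including its proofs, was written by an AI system. It has not been checked by a human referee or by a proof assistant.

\section{Definitions}

A game is given by payoff functions $u_1,\ldots,u_n:\{0,1\}^n\to\Z$. Let $x_i$ be the probability that player $i$ plays action $1$, and let $f_i(x)$ be that player's expected gain from playing $1$ rather than $0$. A point of $(0,1)^n$ is a NE exactly when all the $f_i$ vanish there.

Throughout, $n$ is large and implied constants depend only on $\delta$. The letter $B$ denotes a quantity of size at most $\exp(O(n\log n))$, which may change from line to line.

\paragraph{The equations in odds coordinates:}
Identify a pure profile with the set of players who play $1$. For $s\subseteq[n]\setminus\{i\}$ put $c_{i,s}=u_i(s\cup\{i\})-u_i(s)$. In the coordinates $z_j=x_j/(1-x_j)$, the equation $f_i=0$ becomes
\[
g_i(z)=\sum_{s\subseteq[n]\setminus\{i\}}c_{i,s}z^s=0,\qquad z^s=\prod_{j\in s}z_j.
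\]
Each payoff occurs in exactly one $c_{i,s}$, so these coefficients are independent. Homogenize $g_i$ to degree one in each $z_j$ with $j\ne i$, and let $\cZ\subseteq\PP^1(\C)^n$ be the set of common zeros. If $\cZ$ is finite, then by the multihomogeneous B\'ezout theorem it has $\drn$ points counted with multiplicity. Indeed, $\drn$ is the coefficient of $h_1\cdots h_n$ in $\prod_i\sum_{j\ne i}h_j$.

\paragraph{Cells:}
A \emph{cell} of dimension $m$ is given by a set $F\subseteq[n]$ of $m$ coordinates that avoid $0$ and $\infty$, and a value $0$ or $\infty$ for each other coordinate. The $3^n$ cells partition $(\PP^1)^n$ over any field. The cells of dimension $0$ are the pure profiles, and $\tau=\tau(G)$ of them lie in $\cZ$. The \emph{big cell} has $F=[n]$. On any cell, $g_i$ restricts to a combination of all the monomials $z^s$ with $s\subseteq F\setminus\{i\}$, whose coefficients are distinct members of the family $(c_{i,s'})_{s'}$. We call this restriction $g_i$ as well.

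\paragraph{Known results:}
We use the following three facts.
\begin{itemize}
\item[(LO)] A linear combination of $r$ independent fair bits with nonzero complex coefficients takes any given value with probability at most $\binom r{\lfloor r/2\rfloor}2^{-r}\le r^{-1/2}$~\cite{Erd}.
\item[(AB)] Suppose $n$ integer polynomials of degree at most $n$, in at most $n$ variables and with coefficients of absolute value at most $2^{n^4}$, have finitely many common complex zeros. Then the number of zeros, and the degree and absolute logarithmic Weil height of each coordinate, are at most $B$. This is a weak form of the geometric and arithmetic B\'ezout inequalities~\cite[Section 2]{KPS}.
\item[(FT)] A $4$-transitive permutation group of degree $D>24$ contains $A_D$. This follows from the classification of finite simple groups~\cite{Cam}.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:main}}

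There are five steps. In the first four we condition on all but the lowest bit of each added integer. Each $c_{i,s}$ is then a fixed integer plus the difference of two fair bits.

The first step deals with cells of small dimension. It exposes the equations one at a time, in the spirit of~\cite{KZ}, and uses Koml\'os's argument~\cite{Kom} at the pure profiles.

\begin{proposition}[Small cells]\label{prop:small}
With probability $1-O(n^{-1/2})$, the set $\cZ$ meets no cell of dimension $1\le m\le n/4$, and every pure profile in $\cZ$ is a simple isolated solution.
\end{proposition}
\begin{proof}
Fix a cell of dimension $1\le m\le n/4$. By (LO), each $g_i$ with $i\notin F$ vanishes at a given point of the cell with probability at most $\rho=\rho_m=\min(3/8,2^{-m/2})$. We claim that for an irreducible closed subvariety $V$ of the cell, of dimension $d$, any $r$ of these polynomials have a common zero on $V$ with probability at most
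\[
\deg(V)\,(1+rm)^d\rho^{\,r-d}.
\]
This is trivial for $r=0$. For $r\ge1$, the first polynomial vanishes on all of $V$ with probability at most $\rho$. Otherwise its zero set on $V$ is empty, or has components of dimension $d-1$ and total degree at most $m\deg V$. The claim follows by induction, using $a^d+ma^{d-1}\le(a+m)^d$ for $d\ge1$ and $a=1+(r-1)m$.

Take $V$ to be the whole cell and $r=n-m$. There are at most $n^m2^n$ cells of dimension $m$, so the first assertion fails with probability at most
\[
\sum_{1\le m\le n/4}2^nn^{3m}\rho_m^{\,n-2m}=2^{-\Omega(n)}.
\]
Here we use $\rho_m\le3/8$ for $m\le\sqrt n$ and $\rho_m\le2^{-m/2}$ for larger $m$.

Now consider the Jacobian at a pure profile, in the local coordinates $z_j$ or $1/z_j$. Its diagonal is zero. Its other entries are distinct coefficients $c_{i,s}$, different from the $n$ coefficients that decide whether the profile is in $\cZ$. Since $\E\tau\le1$, it suffices to show that this matrix is singular with probability $O(n^{-1/2})$.

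Call a nonzero vector sparse if it has at most $n/20$ nonzero entries. Suppose a sparse vector is orthogonal to a given set of $n-1$ rows, and take one with minimal support, of size $r$. Given the support, some $r-1$ of the rows determine it up to scaling. At least $n-2r$ further rows have their index outside the support, and each is orthogonal to it with probability at most $1/2$. The same holds for columns. So, except with probability
\[
2n\sum_{1\le r\le n/20}\binom nr^22^{-(n-2r)}=2^{-\Omega(n)},
\]
no sparse vector is orthogonal to $n-1$ rows or to $n-1$ columns.

Outside this event, a singular matrix has more than $n/20$ rows that lie in the span of the others. For each $i$ choose a nonzero $v_i$ orthogonal to the rows other than $i$, depending only on those rows. By (LO), the probability that $v_i$ is not sparse and is orthogonal to row $i$ is $O(n^{-1/2})$. Markov's inequality for the number of such $i$ finishes the proof.
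\end{proof}

The second step counts solutions modulo a prime. Set
\[
X=\exp(n^{6/5}),\qquad Q=2^{n/40}.
\]
Fix a prime $p\in[X,2X]$ and a cell of dimension $m>n/4$.

To treat tuples of points and tangent vectors together, let $\cA$ be a commutative $\F_p$-algebra of dimension $k\le4$, and let $\theta=(\theta_j)_{j\in F}$ be a vector of units of $\cA$. For $J\subseteq F$ put $W_J=\sum_{s\subseteq J}\varepsilon_s\theta^s$, where the $\varepsilon_s$ are independent differences of two fair bits. Fourier inversion gives
\[
q_J=q_J(\theta):=\Pr(W_J=0)=p^{-k}\sum_t\prod_{s\subseteq J}\cos^2\bigl(\pi t(\theta^s)/p\bigr),
\]
where $t$ runs over the linear maps $\cA\to\F_p$. Hence $q_J$ does not increase as $J$ grows, and $p^{-k}\le q_J\le q_\emptyset=\frac12$. The fixed parts of the $c_{i,s}$ change only the phases of the Fourier coefficients, so for every $i\in[n]$,
\begin{equation}\label{eq:fourier}
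\bigl|\Pr(g_i(\theta)=0)-p^{-k}\bigr|\le q_{F\setminus\{i\}}-p^{-k}.
\end{equation}
Say that $\theta$ \emph{spans on} $J$ if there is a $T\subseteq J$ with $|T|\le12$ such that the $\theta^s$ with $s\subseteq T$ span $\cA$. The next proof uses the level set method of Hal\'asz~\cite{Hal}.

\begin{proposition}[Decay]\label{prop:decay}
If $I\subseteq J\subseteq F$, $|J\setminus I|\ge n/5$ and $\theta$ spans on $J$, then
\[
q_J\le p^{-k}+O(Q^{-4})\,q_I.
\]
\end{proposition}
\begin{proof}
Let $\Psi_J(t)=\sum_{s\subseteq J}\sin^2(\pi t(\theta^s)/p)$, let $L(\lambda)=\{t:\Psi_J(t)\le\lambda\}$, and put $M=2^{n/5-14}$. The function $\sqrt{\Psi_J}$ is even and subadditive.

First we bound $|L(M)|$. For $s\subseteq J$ define $t_s(a)=t(\theta^sa)$. Each map $t\mapsto t_s$ is a bijection, and $\Psi_J(t)=\sum_{s\subseteq J\setminus I}\Psi_I(t_s)$. So if $t\in L(M)$, then $\Psi_I(t_s)\le\frac12$ for at least half of the sets $s\subseteq J\setminus I$. Any $t'$ with $\Psi_I(t')\le\frac12$ contributes at least $\frac12$ to the sum defining $p^kq_I$. Double counting gives $|L(M)|\le4p^kq_I$.

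Next, $L(M)$ contains no nonzero subgroup. Indeed, let $t\ne0$. For each $s\subseteq J\setminus T$, the map $t_s$ is nonzero on some $\theta^{s'}$ with $s'\subseteq T$. So $t$ is nonzero on at least $2^{|J|-12}$ monomials, and the mean of $\Psi_J$ over the multiples of $t$ is at least $2^{|J|-13}>M$.

Suppose $0<\lambda\le M$ and $L(\lambda)\ne\{0\}$, and put $r=\lfloor\sqrt{M/\lambda}\rfloor$. Consider word length in the subgroup generated by $L(\lambda)$. Elements of length at most $r$ lie in $L(M)$ but the whole subgroup does not, so every length $0,\ldots,r$ occurs. For each $j\ge0$ with $3j+1\le r$, translate $L(\lambda)$ by an element of length $3j$. This gives at least $r/3$ disjoint subsets of $L(M)$. Thus for every $0<\lambda\le M$,
\[
|L(\lambda)|-1\le24\sqrt{\lambda/M}\,p^kq_I.
\]
Finally,
\[
p^kq_J-1\le\sum_{t\ne0}e^{-\Psi_J(t)}=\int_0^\infty(|L(\lambda)|-1)e^{-\lambda}\,d\lambda\le24M^{-1/2}p^kq_I+p^ke^{-M}.
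\]
The result follows because $M^{-1/2}=O(Q^{-4})$ and $e^{-M}\le M^{-1/2}p^{-k}\le M^{-1/2}q_I$.
\end{proof}

A \emph{tuple} is an ordered list of $1\le k\le4$ distinct $\F_p$-points of the cell. We view it as a vector $\theta$ over $\cA=\F_p^k$. Call it \emph{good} if for every $E\subseteq F$ with $|E|\le3$ there is an $I\subseteq F\setminus E$ with
\[
|I|\le16^kn^{1/4}\qquad\text{and}\qquad q_I\le Q^2p^{-k}.
\]
Otherwise call it \emph{bad}.

Any two points of a good tuple differ in at least four coordinates. If not, let $E$ be the set where they differ. The two points then agree on $I$, so $q_I\ge p^{-(k-1)}>Q^2p^{-k}$.

A tuple whose points pairwise differ in at least four coordinates spans on $F\setminus\{i\}$ for every $i$. To see this, fix one of its points and choose $k-1$ distinct coordinates in $F\setminus\{i\}$, one separating it from each other point. A product of linear factors in these coordinates vanishes at the other points but not at the fixed one. Doing this for every point uses at most $12$ coordinates.

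Therefore \eqref{eq:fourier} and Proposition~\ref{prop:decay} give, for every good tuple and every $i\in[n]$,
\begin{equation}\label{eq:good}
\Pr(g_i(\theta)=0)=\bigl(1+O(Q^{-2})\bigr)p^{-k}.
\end{equation}

A bad tuple may be much more likely to solve an equation. We show that its coordinates are so constrained that this is outweighed.

\begin{proposition}[Bad tuples are not solutions]\label{prop:bad}
The probability that some bad tuple consists of solutions modulo $p$ is $2^{-\Omega(n^2)}$.
\end{proposition}
\begin{proof}
It suffices to consider bad tuples $\theta$ all of whose proper subtuples are good. To each such $\theta$ we assign two small sets $I\subseteq I^+$.

Let $E$ witness that $\theta$ is bad. Start with $I$ equal to the union of the sets that the at most $14$ proper subtuples provide for this $E$. For $k=1$ start with $I=\emptyset$. While some $j\in F\setminus(I\cup E)$ satisfies
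\begin{equation}\label{eq:greedy}
q_{I\cup\{j\}}\le q_I^2+q_I/Q,
\end{equation}
add such a $j$ to $I$. After one step $2q_I\le\frac23$. While $q_I\ge1/Q$, a step replaces $2q_I$ by at most its square. After that, a step divides $q_I$ by at least $Q/2$. Since $q_I\ge p^{-4}$, the process stops within $O(n^{1/5})$ steps. The final set has $|I|\le16^kn^{1/4}$, so by the choice of $E$ we have $q_I>Q^2p^{-k}$.

Let $I^+=I\cup E$. If $k=2$, also put in $I^+$ one coordinate where the two points differ. Then $\theta$ spans on $F\setminus\{i\}$ for each $i\in F\setminus I^+$. This is immediate for $k\le2$, and for $k\ge3$ it holds because all pairs are good. By \eqref{eq:fourier} and Proposition~\ref{prop:decay},
\begin{equation}\label{eq:badprob}
\Pr(g_i(\theta)=0)\le p^{-k}+O(Q^{-4})q_I=O(q_I/Q^2)\qquad(i\in F\setminus I^+).
\end{equation}

Now fix $k$, $I$, $I^+$ and $(\theta_j)_{j\in I^+}$, which also fixes $q_I$. We count the tuples with these data. For $j\in F\setminus I^+$ write $W_{I\cup\{j\}}=W+\theta_jW'$, where $W,W'\in\F_p^k$ are independent copies of $W_I$. This vanishes exactly when $W$ and $W'$ have the same support $\Sigma\subseteq[k]$ and $\theta_j=-W/W'$ on $\Sigma$. The case $\Sigma=\emptyset$ contributes $q_I^2$. Hence $q_{I\cup\{j\}}\ge q_I^2$ for every $\theta_j$, and
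\[
\sum_{\theta_j\in(\F_p^\times)^k}\bigl(q_{I\cup\{j\}}-q_I^2\bigr)=\sum_{\Sigma\ne\emptyset}(p-1)^{k-|\Sigma|}\Pr(\operatorname{supp}W=\Sigma)^2.
\]
The term $\Sigma=[k]$ is at most $1$. In any other term, $W$ vanishes on a proper subtuple of size $r=k-|\Sigma|\ge1$. By the initial choice of $I$ this has probability at most $Q^2p^{-r}$, so the term is at most $Q^4/p$. The sum is therefore at most $2$. Since \eqref{eq:greedy} fails for $j$, there are at most $2Q/q_I$ possible values of $\theta_j$.

The $g_i$ are independent. By \eqref{eq:badprob}, the expected number of solution tuples with the given data is at most
\[
\Bigl(\frac{2Q}{q_I}\cdot O\Bigl(\frac{q_I}{Q^2}\Bigr)\Bigr)^{m-|I^+|}=2^{-\Omega(n^2)}.
\]
There are only $4^{n+1}p^{O(n^{1/4})}=2^{o(n^2)}$ choices of data.
\end{proof}

\begin{proposition}[Expected counts modulo $p$]\label{prop:counts}
For each prime $p\in[X,2X]$, the expected number of
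\begin{enumerate}
\item good solutions in cells of dimension $n/4<m<n$ is $2^{-\Omega(n)}$,
\item good solutions in the big cell with singular Jacobian is $2^{-\Omega(n)}$,
\item good $4$-tuples of solutions in the big cell is at most $1+2^{-\Omega(n)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:good}, a good $k$-tuple solves all $n$ equations with probability $(1+2^{-\Omega(n)})p^{-kn}$. There are at most $3^np^{n-1}$ candidates in item 1 and at most $p^{4n}$ in item 3. This proves both items.

For item 2, fix a good point $z$, an index $i$, and a vector $v\in\F_p^n$ that is not a multiple of the unit vector $e_i$. Take $\cA=\F_p[h]/(h^2)$ and $\theta=z+hv$, so that $g_i(\theta)=g_i(z)+h\,\nabla g_i(z)\cdot v$. Then $\theta$ spans on $[n]\setminus\{i\}$. Since $z$ is good, some $I$ avoiding $i$, of size $O(n^{1/4})$, has $q_I(\theta)\le q_I(z)\le Q^2/p$. By \eqref{eq:fourier}, Proposition~\ref{prop:decay} and \eqref{eq:good},
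\begin{equation}\label{eq:row}
\Pr\bigl(\nabla g_i(z)\cdot v=0\mid g_i(z)=0\bigr)=O(Q^{-2}).
\end{equation}

Condition on $z$ being a solution. The rows $\nabla g_i(z)$ remain independent. If the Jacobian is singular, some row $i$ is in the span of the others. If the other rows are orthogonal to a vector that is not a multiple of $e_i$, choose such a $v$ using only those rows and apply \eqref{eq:row} to row $i$. Otherwise they are all orthogonal to $e_i$, and \eqref{eq:row} applies to any one of them with $v=e_i$. So the conditional probability of singularity is $O(nQ^{-2})$. Summing over $z$ gives item 2.
\end{proof}

The third step shows that each Galois orbit of complex solutions contributes one solution modulo $p$ on average. Fix a smooth $w\ge0$ supported in $[1,2]$ with $\int w=1$. Give each prime the weight $\omega(p)=w(p/X)\log(p)/X$.

Suppose the closure of a cell contains finitely many points of $\cZ$, and let $\Omega$ be the set of those in the cell itself. Consider the coordinates $z_j$ and the nonzero differences $z_j-z'_j$, for $z,z'\in\Omega$ and $j\in F$. Call $p$ \emph{ordinary} if all these numbers are units at every place above $p$. For such $p$, reduction at a fixed place above $p$ maps $\Omega$ injectively to solutions in the same cell over $\overline{\F}_p$.

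\begin{proposition}[Contribution of one orbit]\label{prop:orbit}
Assume (ZF). Let $\mathcal O$ be a Galois orbit of $k$-tuples of distinct points of $\Omega$, with $k\le4$. Let $a(p)$ count the tuples in $\mathcal O$ whose reduction is defined over $\F_p$. Then $a(p)\le B$ and
\[
\sum_{p\text{ ordinary}}\omega(p)a(p)=1+O(2^{-n}).
\]
Also $\sum_p\omega(p)=1+O(2^{-n})$.
\end{proposition}
\begin{proof}
Take a nonzero algebraic number of degree $d$ and height $h$. It is a unit above every prime that divides neither extreme coefficient of its primitive minimal polynomial. The product of those two coefficients has absolute value at most $e^{2dh}$. So by (AB), the sum of $\log p$ over the non-ordinary primes is at most $B$.

Let $K$ be generated by the coordinates of one tuple in $\mathcal O$, so that $[K:\Q]=|\mathcal O|\le B$. At an ordinary prime, inertia acts trivially on $\Omega$ because reduction is injective. So only non-ordinary primes ramify in $K$, and Hensel's bound on the different gives
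\[
\log|\operatorname{disc}K|\le[K:\Q]\sum_{p\text{ ramified}}\bigl(\log p+\log[K:\Q]\bigr)\le B.
\]
For ordinary $p$, injectivity also shows that $a(p)$ is the number of fixed points of Frobenius on $\mathcal O$. This is the number of prime ideals of $K$ of norm $p$.

Let $\widetilde w(\sigma)=\int w(x)x^{\sigma-1}dx$. The explicit formula~\cite[Theorem 10]{BV} reads
\[
\sum_{\mathfrak p}\sum_{j\ge1}w(N\mathfrak p^j/X)\log N\mathfrak p=X-\sum_{\zeta_K(\varrho)=0}X^\varrho\,\widetilde w(\varrho).
\]
We have $\widetilde w(\varrho)=O((1+|\varrho|)^{-3})$. A unit disc centered at imaginary part $y$ contains $O(\log|\operatorname{disc}K|+[K:\Q]\log(2+|y|))$ zeros, and all zeros lie in the critical strip or on the real axis. By (ZF), the sum over zeros has absolute value at most $BX^{1-\delta}$. On the left, the terms where $N\mathfrak p^j$ is not an ordinary prime contribute at most $B\sqrt X$. Divide by $X$ and note that $BX^{-\delta}=O(2^{-n})$. The last assertion is the same calculation for $K=\Q$.
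\end{proof}

The fourth step compares the two counts.

\begin{proposition}[Galois action on the solutions]\label{prop:transitive}
Assume (ZF). With probability $1-O(n^{-1/2})$, the set $\cZ$ consists of $\tau\le n$ pure profiles and a set $\Omega$ of $D=\drn-\tau$ points of the big cell, and $\operatorname{Gal}(\overline\Q/\Q)$ acts $4$-transitively on $\Omega$.
\end{proposition}
\begin{proof}
Let $Y_1,Y_2,Y_3$ be the three counts of Proposition~\ref{prop:counts}, summed over $p$ with weights $\omega(p)$. Then $\E Y_1$ and $\E Y_2$ are $2^{-\Omega(n)}$, and $\E Y_3\le1+2^{-\Omega(n)}$. Call $p$ \emph{spoiled} if some cell of dimension above $n/4$ contains a bad tuple of solutions modulo $p$. By Proposition~\ref{prop:bad}, the spoiled primes have expected total weight at most $2^{-2\gamma n^2}$ for some constant $\gamma>0$.

Let $\mathcal E$ be the event that the conclusion of Proposition~\ref{prop:small} holds, $\tau\le n$, $Y_1<\frac12$, $Y_2<\frac12$, and the spoiled primes have total weight at most $2^{-\gamma n^2}$. By Markov's inequality, $\Pr(\mathcal E)=1-O(n^{-1/2})$.

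Assume $\mathcal E$. Removing the spoiled primes changes the sum in Proposition~\ref{prop:orbit} by at most $B2^{-\gamma n^2}$. So in a cell of dimension above $n/4$ to which that proposition applies, each orbit contributes at least $1-O(2^{-n})$ to the weighted count of good tuples. Contributions of different orbits add, since reduction is injective.

The pure profiles in $\cZ$ are isolated, so removing them leaves a closed set $\cZ'$. If $\cZ'\ne\emptyset$, take a cell of least dimension $m$ that meets it. Then $m>n/4$. By minimality, the closure of this cell meets $\cZ'$ only inside the cell. That intersection is both projective and affine, hence finite, and Proposition~\ref{prop:orbit} applies. If $m<n$, any orbit gives $Y_1\ge1-O(2^{-n})$, a contradiction. So $\cZ'$ is a finite subset $\Omega$ of the big cell.

If the Jacobian were singular at a point of $\Omega$, it would be singular at all its conjugates and their reductions. This would give $Y_2\ge1-O(2^{-n})$. So all solutions are simple, and $|\Omega|=\drn-\tau$.

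Let $\kappa\ge1$ be the number of orbits on $4$-tuples of distinct points of $\Omega$. On $\mathcal E$ we have $Y_3\ge(1-O(2^{-n}))\kappa$. Taking expectations gives
\[
\Pr(\mathcal E)+\Pr(\mathcal E\text{ and }\kappa\ge2)\le1+2^{-\Omega(n)}.
\]
Hence $\Pr(\mathcal E\text{ and }\kappa\ge2)=O(n^{-1/2})$.
\end{proof}

We can now prove items 1 and 2 of Proposition~\ref{prop:main}. Suppose two points of $\Omega$ had the same $i$-th coordinate. By $2$-transitivity, all of them would. Substituting this value would leave a multi-affine system in $n-1$ variables with $D$ isolated solutions. Such a system has at most $(n-1)!$ isolated solutions, by the multihomogeneous B\'ezout bound applied to $n-1$ generic linear combinations of its equations. But $D\ge\drn-n>(n-1)!$.

So the $i$-th coordinates of $\Omega$ are $D$ distinct conjugate numbers, and the Galois group permutes them as it permutes $\Omega$. By (FT) this permutation group is $A_D$ or $S_D$. A fully mixed NE $y$ corresponds to a point $z\in\Omega$, and $y_i=z_i/(1+z_i)$. Items 1 and 2 follow.

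The last step proves item 3, using all $\ell$ random bits.

\begin{proposition}[Symmetric group and density]
Assume (ZF) and $n^2\le\ell\le n^3$. Then item 3 of Proposition~\ref{prop:main} holds with probability $1-O(n^{-1/2})$.
\end{proposition}
\begin{proof}
We have $\tau=0$ with probability at least $1-2^{-n}$. We use the following facts about generic $c$ from~\cite[Section 3.1]{OR26}. The $\drn$ solutions have distinct $x_i$-coordinates, and the monic polynomial $P_i$ with these roots has no zero coefficient. The monodromy group of the solutions is $S_\drn$, by Esterov's theorem~\cite{Est}.

Set $x_i=t$ and let $R_i(c,t)\in\Z[c,t]$ be the sparse resultant of $f_1,\ldots,f_n$ in the other $n-1$ variables. It vanishes exactly when they have a common zero in $(\PP^1)^{n-1}$. The degree $d_j$ of the resultant in the coefficients of $f_j$ is the mixed volume of the other supports~\cite{Stu}, so $d_j\le(n-1)!$. Its coefficients have absolute value at most $\prod_j2^{(n-1)d_j}$~\cite{Som}. Hence $R_i$ has degree and logarithmic height at most $B$.

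For $j\ne i$, the number $d_j$ counts the derangements that send $j$ to $i$. Since $f_i$ does not involve $t$, we get $\deg_tR_i\le\drn$. Also $R_i\ne0$, because $\cZ$ is finite for some $c$. So $R_i$ is a multiple of $P_i$ by a nonzero polynomial in $c$, and its $\drn+1$ coefficients are nonzero polynomials in $c$. Each $c_{i,s}$ takes any value with probability at most $2^{-n^2}$. By the Schwartz--Zippel lemma, none of these coefficients vanishes for any $i$, except with probability $B2^{-n^2}$. Together with item 1, this makes $R_i(c,t)$ proportional to the minimal polynomial of $y_i$, which is therefore dense.

It remains to show that $\Delta(c)=\operatorname{disc}_tR_1$ is rarely a square. The monodromy group contains an odd permutation, so $\Delta$ is not a square in $\C[c]$. Write $\Delta=\Delta_1\Delta_2^2$ in $\Z[c]$, where $\Delta_1$ is nonconstant and squarefree over $\Q$. Choose a variable $v$ that occurs in $\Delta_1$, and put $\Gamma=\operatorname{Res}_v(\Delta_1,\partial_v\Delta_1)\ne0$. By Gelfond's inequality for the heights of factors, $\Gamma\Delta_2$ has degree and logarithmic height at most $B$. So it is a nonzero polynomial modulo all but at most $B$ primes.

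Choose $r=\lfloor n^{1/3}\rfloor$ of the remaining primes $p$ between $2^{n^{3/2}}$ and $2^{n^{3/2}+1}$. For each of them, $\Gamma\Delta_2$ vanishes on at most a fraction $B/p$ of the residue vectors $c$. Wherever $\Gamma\ne0$, the polynomial $\Delta_1$ is nonconstant and squarefree in $v$. Weil's bound then says that its quadratic character sum over $v$ has absolute value at most $B\sqrt p$. Hence $\Delta$ is a quadratic nonresidue on at least a third of the residue vectors.

The product of the $r$ primes is $2^{o(n^2)}$. Modulo this product, $c$ is within total variation distance $2^{-\Omega(n^2)}$ of uniform. So $\Delta(c)$ is a square with probability at most $(2/3)^r+2^{-\Omega(n^2)}$. Otherwise the Galois action on $\Omega$ contains an odd permutation, and the group of every $y_i$ is $S_\drn$.
\end{proof}

All three items of Proposition~\ref{prop:main} are now proved.

\subsection{Proof of Proposition~\ref{prop:unique}}

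We perturb the cyclic anchor game of~\cite{OR26}. Let $\ell\in\{1,n^2\}$ and $H=2^\ell-1$. In $G_0$, a player $i<n$ receives $2H$ for matching the action of player $i+1$, and player $n$ receives $2H$ for differing from player $1$. All other payoffs are $0$. The perturbed game $G$ has payoffs in $\{0,\ldots,3H\}$. The numbers $|c_{i,s}|/H$ are independent, lie in $[1,3]$ and have mean $2$. In particular $\tau(G)=0$.

\begin{proposition}[Uniqueness survives the perturbation]
With probability $1-2^{-\Omega(n)}$, the game $G$ has a unique NE, and it is fully mixed.
\end{proposition}
\begin{proof}
With indices modulo $n$,
\[
f_i(x)=\pm H\bigl(x_{i+1}\alpha_i(x)-(1-x_{i+1})\beta_i(x)\bigr),
\]
where the sign is negative only for $i=n$. Here $\alpha_i$ and $\beta_i$ are multi-affine in the variables other than $x_i$ and $x_{i+1}$, and take values in $[1,3]$ on $[0,1]^n$.

If a NE has $x_{i+1}\notin[\frac14,\frac34]$, then $f_i\ne0$, so $x_i$ is pure. Going around the cycle, all players are pure. Then $x_1=\cdots=x_n$ and $x_n\ne x_1$, which is impossible. So every NE lies in the box $[\frac14,\frac34]^n$ and is a fixed point of the map $\Phi$ given by $\Phi(x)_{i+1}=\beta_i/(\alpha_i+\beta_i)$.

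Let $j\notin\{i,i+1\}$. At a vertex of the box, $\partial_j\alpha_i$ is a weighted sum of the numbers $|c_{i,s}|/H$. The weights sum to $0$, and their squares sum to $2(5/8)^{n-3}$. The same holds for $\partial_j\beta_i$. By Hoeffding's inequality and a union bound, with probability $1-2^{-\Omega(n)}$ all these derivatives have absolute value at most $1/n$ at all $2^n$ vertices. They are multi-affine, so the bound holds on the whole box.

It follows that $|\partial_j\Phi_{i+1}|\le\frac1{2n}$ on the box. So $\Phi$ is $\frac12$-Lipschitz there in the maximum norm and has at most one fixed point. A NE exists by Nash's theorem.
\end{proof}

For large $n$, this event and the conclusion of Proposition~\ref{prop:main} hold together with positive probability. The cases $\ell=1$ and $\ell=n^2$ give the two assertions of Proposition~\ref{prop:unique}.

\begin{thebibliography}{99}
\bibitem{BC} T. Bayraktar and \c{C}. \c{C}elik. Zero distribution of random Bernoulli polynomial mappings. arXiv:2301.04203.
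\bibitem{BBK} G. Blachar, E. Breuillard and G. Kozma. Galois groups of random polynomials of large degree. arXiv:2609.40123.
\bibitem{BV} E. Breuillard and P. P. Varj\'u. Irreducibility of random polynomials of large degree. \emph{Acta Math.} 223 (2019). Numbering as in arXiv:1810.13360.
\bibitem{Cam} P. J. Cameron. Finite permutation groups and finite simple groups. \emph{Bull. London Math. Soc.} 13 (1981).
\bibitem{Ebe} S. Eberhard. The characteristic polynomial of a random matrix. \emph{Combinatorica} 42 (2022).
\bibitem{Erd} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51 (1945).
\bibitem{Est} A. Esterov. Galois theory for general systems of polynomial equations. \emph{Compos. Math.} 155 (2019).
\bibitem{Hal} G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8 (1977).
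\bibitem{Kom} J. Koml\'os. On the determinant of $(0,1)$ matrices. \emph{Studia Sci. Math. Hungar.} 2 (1967).
\bibitem{KZ} G. Kozma and O. Zeitouni. On common roots of random Bernoulli polynomials. arXiv:1109.2316.
\bibitem{KPS} T. Krick, L. M. Pardo and M. Sombra. Sharp estimates for the arithmetic Nullstellensatz. \emph{Duke Math. J.} 109 (2001).
\bibitem{Liu} B. Liu. Zero-free half-planes for Hecke $L$-functions over number fields and Quasi-Riemann Hypothesis. arXiv:2610.26835.
\bibitem{MM} R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. \emph{J. Econom. Theory} 72 (1997).
\bibitem{OAI} OpenAI. The Quasi-Riemann Hypothesis: a zero-free half-plane $\Re s>7/8$. Preprint, github.com/openai/math, 2026.
\bibitem{OR25} E. Orzech and M. Rinard. Nash equilibria with irradical probabilities. arXiv:2507.09422.
\bibitem{OR26} E. Orzech and M. Rinard. Nash equilibria with derangement degree probabilities. arXiv:2605.27257.
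\bibitem{Som} M. Sombra. The height of the mixed sparse resultant. \emph{Amer. J. Math.} 126 (2004).
\bibitem{Stu} B. Sturmfels. On the Newton polytope of the resultant. \emph{J. Algebraic Combin.} 3 (1994).
\end{thebibliography}

\end{document}
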